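# Collapse on Purpose: Optimal Budgets for Synthetic Data Bootstrapping Decrease When the Generator Learns Its Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

In iterative bootstrapping, a generator is repeatedly refit to those of its own samples that a reward model accepts. Yang et al. (2025) asked how to divide a sample budget among the rounds, and showed that exponential growth is optimal for a Gaussian generator with frozen variance. We solve the problem when the generator also learns its covariance, and the answer reverses. We determine the optimal cost, up to universal constants, in every dimension $d$. It is attained by a *decreasing* policy that deliberately collapses the model. In high dimension, this policy reaches reward gap $\varepsilon$ at cost $\Theta(d^3/\varepsilon)$. The best nondecreasing policy costs $\Theta(d^3/\varepsilon^{5/4})$, and the best collapse-free policy costs $\Theta(d^3/\varepsilon^2)$. The optimal policy also needs polynomially fewer rounds than training on infinite data. The optimal exponent extends to all smooth, strongly log-concave rewards.

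## 1 Introduction

Much of post-training runs on data that the model produces itself. The model proposes samples, a reward model discards the poor ones, and the next model is trained on the rest (Zelikman et al., 2022). Anyone who runs this loop must decide how many samples each round receives.

Yang et al. (2025) made this decision into an optimization problem and recommended exponential growth. Their reasoning is that the loop forgets early errors, so late rounds deserve more data. The literature on model collapse points the same way: small datasets destroy diversity, and growing datasets preserve it. Both views treat sampling error as a loss.

However, the solvable model of Yang et al. learns only a mean. It cannot sharpen, so its reward stays bounded away from the maximum. Neither can it collapse. What is the optimal budget for a generator that can do both?

We answer this by keeping their loop, reward and cost, and letting maximum likelihood fit the covariance too. Sampling error then has two effects. It concentrates the variance into fewer directions, where selection removes variance faster. It also freezes the error of the mean in the directions that are lost. A good policy therefore spends heavily until the mean is accurate, and then reduces its sample sizes.

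The table gives the minimal cost of reaching gap $\varepsilon$, up to universal constants, when the initial bias and total variance both have unit size.

| Policies | $\varepsilon\ge d^{-2}$ | $\varepsilon\le d^{-2}$ |
|---|---|---|
| Collapse-free | $d^3\varepsilon^{-2}$ | $d^3\varepsilon^{-2}$ |
| Nondecreasing | $d^3\varepsilon^{-5/4}$ | $d^{3/2}\varepsilon^{-2}$ |
| All (attained by a decaying policy) | $d^3\varepsilon^{-1}$ | $d\,\varepsilon^{-2}$ |

Our contributions are the following.

- In Section 3, we show that one round with very little data can outperform infinite data by a factor of order $\sqrt d$.
- In Section 4, we prove every entry of the table, with matching nonasymptotic upper and lower bounds.
- We show that constant, polynomial and exponential growth are all polynomially suboptimal, however they are tuned.
- We attain the optimal high-dimensional exponent for all smooth, strongly log-concave rewards.

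## 2 Related Work

**Synthetic Data and Iterative Bootstrapping.** The closest work is Yang et al. (2025), whose formulation we use. Their general theorems rest on assumptions that give geometric convergence with infinite data. Here that convergence has rate $1/t$, so our results do not contradict theirs. Ferbach et al. (2024) show that curated retraining concentrates on reward maximizers when data are infinite. Yi et al. (2025) and Sheen and Zhou (2026) analyze verified retraining in linear regression, with the generation noise fixed across rounds. Liu et al. (2026) give finite-sample guarantees that improve with the sample size. For SGD, Wang et al. (2026) find that optimal batch sizes are nondecreasing. We know of no earlier proof that decreasing budgets beat all nondecreasing ones by a polynomial factor in this loop.

**Model Collapse.** A Gaussian with refitted mean and covariance is the standard example of collapse (Shumailov et al., 2024; Alemohammad et al., 2024). Xu et al. (2025) show that superlinear sample growth prevents collapse for unbiased estimators. Our inverse covariance obeys a matrix Kesten recursion, which Gautié et al. (2021) studied with constant parameters. The idea that sampling noise can help selection has a precedent in population genetics, where it is called purging by drift (Glémin, 2003). These works do not address budget allocation with a reward.

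## 3 Problem Formulation and Preliminary Analysis

### 3.1 Problem Formulation

The generator at round $t$ is $p_t=\mathcal N(m_t,\Sigma_t)$ on $\mathbb R^d$, where $\Sigma_t$ may be singular. The reward $\mathcal R:\mathbb R^d\to[0,1]$ has maximum $1$. Each round has three steps.

> - **Generation step.** Draw independent samples from $p_t$.
> - **Selection step.** Keep each sample $x$ with probability $\mathcal R(x)$, until $n_t$ samples have been kept.
> - **Updating step.** Let $(m_{t+1},\Sigma_{t+1})$ be the maximum likelihood estimate (MLE): the mean and covariance of the kept samples, normalized by $1/n_t$.

A *policy* is a predetermined sequence $\pi=(n_0,\dots,n_{T-1})$ of positive integers, of any length $T$. Its cost and gap are
$$C(\pi)=\sum_{t<T}n_t,\qquad G(\pi)=1-\mathbb E\,\mathbb E_{x\sim p_T}\mathcal R(x).$$
The letters $K$ and $c$ denote positive universal constants that may change from line to line. We write $\asymp$ for equality up to such constants.

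### 3.2 Gaussian Case Study

**Gaussian Generator and Exponential Reward Model.** We take the reward of Yang et al., rescaled to $\mathcal R(x)=e^{-|x|^2/2}$. The initial model satisfies
$$\Sigma_0=I/a,\qquad a\ge d,\qquad |m_0|\le1.$$
Its acceptance rate is then at least $1/e$ in every dimension.

**Updating via MLE.** Put $B_t=(I+\Sigma_t)^{-1}$ and $\tilde\Sigma_t=B_t\Sigma_t$. Accepted samples have law $\mathcal N(B_tm_t,\tilde\Sigma_t)$, so
$$m_{t+1}=B_tm_t+n_t^{-1/2}\tilde\Sigma_t^{1/2}z_t,\qquad \Sigma_{t+1}=n_t^{-1}\tilde\Sigma_t^{1/2}W_t\tilde\Sigma_t^{1/2}.\tag{1}$$
Here $z_t$ is standard Gaussian, $W_t$ is standard Wishart with $n_t-1$ degrees of freedom, and all are independent. An *exact* round is one with infinite data. It sets $m_{t+1}=B_tm_t$ and $\Sigma_{t+1}=\tilde\Sigma_t$.

**Theorem 3.1.** *After $2T+1$ exact rounds, the gap is at least $d/(6(a+2T+1))$. If the middle round instead uses only $\lfloor\sqrt d\rfloor+1$ samples, the gap is at most*
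$$\frac{\sqrt d}{T}+\frac{a^2|m_0|^2}{2T^2}.$$

The proof is in Appendix A. In $T$ rounds, selection brings each variance down to about $1/T$, so every surviving direction adds about $1/T$ to the gap. A small dataset eliminates most directions at once and only slightly perturbs the mean.

## 4 Main Theoretical Results

We now charge for every sample and optimize over policies. The proofs are in Appendices B and C.

**Assumptions.** Theorems 4.1–4.3 use the setting of Section 3.2, in any dimension $d\ge1$. The target gap satisfies $0<\varepsilon\le c_0(1/a+|m_0|^2)$, where $c_0$ is a small universal constant.

**Reward and Cost.** For a class $\Pi$ of policies, let
$$C^*(\Pi,\varepsilon)=\min\{C(\pi):\pi\in\Pi,\ G(\pi)\le\varepsilon\}.$$
The answers depend on two quantities:
$$U=\left\lceil\frac1\varepsilon+\frac{a|m_0|}{\sqrt\varepsilon}\right\rceil,\qquad \Gamma=\max\left\{1,\frac d{\varepsilon U}\right\}\le d.$$
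The loop needs about $U$ rounds before it can afford to collapse. With infinite data, it needs about $U\Gamma$ rounds to reach gap $\varepsilon$. The table in Section 1 is the case $a=d$, $|m_0|=1$.

We first consider policies that protect diversity.

> - **Collapse-free policies** $\Pi_{\rm free}$: those with $\sum_t1/n_t\le1/(4d)$.

The name is justified because such policies satisfy $\mathbb E\Sigma_T\preceq I/(a+T)$ and $\mathbb E\Sigma_T^{-1}\preceq K(a+T)I$, by (3) and (5) below. The covariance thus stays comparable to its infinite-data value.

**Theorem 4.1 (Cost of Avoiding Collapse).** $C^*(\Pi_{\rm free},\varepsilon)\asymp dU^2\Gamma^2$.

The next class contains all three families studied by Yang et al., with any parameters and any stopping round.

> - **Nondecreasing policies** $\Pi_\uparrow$: those with $n_0\le n_1\le\dots\le n_{T-1}$.

**Theorem 4.2 (Optimal Cost of Nondecreasing Policies).** $C^*(\Pi_\uparrow,\varepsilon)\asymp dU^2\Gamma^{1/2}$. *A constant policy attains this order.*

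Growth therefore gains at most a constant factor over the best constant policy. To do better, one must reduce the sample size.

> - **Decaying policy** $\pi_{\rm dec}$: $\ n_t=\lceil240\,dU(1+t/U)^{-2}\rceil$ for $0\le t<\lceil U\Gamma^{1/4}\rceil$.

**Theorem 4.3 (Optimality of the Decaying Policy).** *The decaying policy has $G(\pi_{\rm dec})\le K\varepsilon$ and $C(\pi_{\rm dec})\le KdU^2$. Conversely, every policy with gap at most $\varepsilon$ has cost at least $cdU^2$ and uses at least $cU$ rounds. Hence*
$$C^*(\Pi_{\rm all},\varepsilon)\asymp dU^2.$$

In particular, exponential growth with a fixed ratio has cost exponential in $U$. The decaying policy also uses fewer rounds than the infinite-data loop, by a factor of order $\Gamma^{3/4}$.

Two inequalities drive the proof, and both hold for every policy. The first says that a finite budget forces the variance down faster than the infinite-data rate $d/t$ once $t\gg\sqrt{C/d}$:
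$$\mathbb E\operatorname{tr}\Sigma_t\le KC(\pi)/t^3.$$
The second says that variance lost to sampling leaves error in the mean. If $Q_t$ is the covariance of $m_t$ given the sequence of fitted covariances, then
$$\mathbb E\operatorname{tr}\big(\Sigma_t+(d+2)Q_t\big)^{-1}\le d(a+2t).$$
The factor $d+2$ is the exchange rate between the two kinds of error. It explains why collapse pays in high dimension.

**General Rewards.** Let $\mathcal V_L$ be the class of $C^2$ functions $V\ge0$ on $\mathbb R^d$ such that
$$V(0)=0,\qquad I\preceq\nabla^2V\preceq LI,\qquad\|\nabla^2V(x)-\nabla^2V(y)\|\le L|x-y|.$$
Placing the optimum at the origin loses nothing, since the loop commutes with translations.

**Theorem 4.4 (Worst-Case Optimal Exponent for General Rewards).** *Let $L\ge1$, $\delta\in(0,1)$, $\Sigma_0=I/d$ and $1/d\le\varepsilon\le c_0$. There is a policy of cost at most $K_{L,\delta}\,d^3\varepsilon^{-1-\delta}$ that has gap at most $\varepsilon$ for every reward $e^{-V}$ with $V\in\mathcal V_L$ and every $|m_0|\le1$. Any policy with this guarantee costs at least $cd^3\varepsilon^{-1}$, and at least $cd^3\varepsilon^{-5/4}$ if it is nondecreasing.*

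The policy in Theorem 4.4 consists of two constant phases separated by one very small round.

For a Gaussian generator that learns its covariance, the results can be summarized as follows.

> - **Avoiding collapse** multiplies the optimal cost by $\Gamma^2$.
> - **Never decreasing the sample size** multiplies it by $\Gamma^{1/2}$.
> - **Polynomial decay** is optimal among all policies, up to a universal constant.

## 5 Conclusion

The best allocation of a bootstrapping budget depends on what the generator is able to learn. With frozen variance, sample sizes should grow. With a learned covariance, they should shrink, because well-timed collapse is the cheapest way for the loop to sharpen the model.

These results concern predetermined policies and Gaussian generators trained by MLE. The lower bounds do not apply to procedures that alter the update, for example by shrinking the covariance by hand. Expected reward also gives no credit for diversity, and Theorem 4.1 states what preserving it costs. We report no experiments, and it remains open whether neural generators benefit from collapse in the same way.

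## A Theoretic Intuition

### A.1 Discussion on the Gaussian Setting

Completing the square gives the accepted law stated in Section 3.2. The mean and covariance of a Gaussian sample are independent, which gives (1).

Define $P_0=I$, $Q_0=0$, and
$$P_{t+1}=B_tP_t,\qquad Q_{t+1}=B_tQ_tB_t+\tilde\Sigma_t/n_t.$$
Given all the $W_t$, a sample from the final model has law $\mathcal N(\mu,M)$, with $\mu=P_Tm_0$ and $M=Q_T+\Sigma_T$. Put $Y=|\mu|^2+\operatorname{tr}M$. The expected reward $r$ of this law satisfies
$$Y\ge-2\log r=\log\det(I+M)+\mu^\top(I+M)^{-1}\mu\ge\frac Y{1+Y}.$$
Therefore
$$\tfrac16\,\mathbb E\min\{1,Y\}\le G\le\tfrac12\,\mathbb EY=\tfrac12\,\mathbb E\big[|m_T|^2+\operatorname{tr}\Sigma_T\big].\tag{2}$$

As in the Gaussian problem of Yang et al., our cost counts accepted samples. The process $|m_t|^2+\operatorname{tr}\Sigma_t$ is a nonnegative supermartingale that starts at or below $2$. So with probability at least $0.9$, the acceptance rate stays above a universal constant in every round.

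### A.2 Proof of Theorem 3.1

A sequence of $j$ exact rounds maps $(m,\Sigma)$ to $((I+j\Sigma)^{-1}m,\ \Sigma(I+j\Sigma)^{-1})$. The first claim follows from (2).

Let $k=\lfloor\sqrt d\rfloor$. After $T$ exact rounds, $|m|\le a|m_0|/T$ and $\operatorname{tr}\Sigma\le d/T$. The small round adds at most $d/((k+1)T)$ to $\mathbb E|m|^2$ and leaves a covariance of rank at most $k$. The last $T$ rounds do not increase $|m|$, and they bring each eigenvalue below $1/T$. By (2),
$$2G\le\frac{a^2|m_0|^2}{T^2}+\frac d{(k+1)T}+\frac kT.\qquad\square$$

## B Main Theoretic Results

### B.1 Notations

Let $\mathbb E_t$ denote expectation given the first $t$ rounds. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Put
$$b_t=a+t,\qquad S_t=\mathbb E\operatorname{tr}\Sigma_t,\qquad\Delta_{s,t}=\sum_{s\le j<t}\frac1{n_j},\qquad f_u(\Sigma)=\operatorname{tr}\big[\Sigma(I+u\Sigma)^{-1}\big].$$
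Thus $f_u(\Sigma)$ is the total variance left after $u$ exact rounds. It is concave in $\Sigma$ and nonincreasing in $u$, while $uf_u(\Sigma)\le d$ is nondecreasing in $u$. Also $f_u(\tilde\Sigma_t)=f_{u+1}(\Sigma_t)$.

We use three standard facts about a standard $d\times d$ Wishart matrix $W$ with $n-1$ degrees of freedom (Muirhead, 1982, Section 3.2). Let $M\succeq0$.

- **(W1)** Each $k\times k$ principal minor of $M^{1/2}WM^{1/2}$ has expectation $(n-1)\cdots(n-k)$ times the corresponding minor of $M$.
- **(W2)** For a unit vector $w$, the quantity $\min\{x^\top Wx:x^\top w=1\}$ has law $\chi^2_{(n-d)_+}$. It equals $1/(w^\top W^{-1}w)$ when $n>d$.
- **(W3)** $\mathbb E\operatorname{tr}[(WM)^2]=(n-1)\big[n\operatorname{tr}(M^2)+(\operatorname{tr}M)^2\big]$.

### B.2 Lemmas on the Covariance

**Lemma B.1.** *For $u\ge0$, let $f=f_{u+1}(\Sigma_t)$ and $F=f_u(\Sigma_{t+1})$. Then*
$$\mathbb E_tF^2\le f^2,\qquad\mathbb E_tF\ge f-(f+uf^2)/n_t.$$

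*Proof.* Write $n=n_t$, and work in a basis where $\tilde\Sigma_t=\operatorname{diag}(\lambda_i)$. Bounding the concave function $f_u$ by its tangent at $\tilde\Sigma_t$ gives
$$F\le\sum_i\frac{u\lambda_i^2+\lambda_iW_{ii}/n}{(1+u\lambda_i)^2}.$$
Since $\mathbb EW_{ii}^2=n^2-1$, Minkowski's inequality proves the first claim.

The second claim is immediate for $u=0$. For $u>0$, put $\Phi=u\tilde\Sigma_t(I+u\tilde\Sigma_t)^{-1}$ and $X=\Phi^{1/2}W\Phi^{1/2}/n$, so that $\operatorname{tr}\Phi=uf$. Conjugating by $(I+u\tilde\Sigma_t)^{-1/2}$ and using $M^{-1}\succeq2I-M$ gives
$$uF=\operatorname{tr}\big[X(I-\Phi+X)^{-1}\big]\ge\operatorname{tr}\big[X(I+\Phi-X)\big].$$
By (W3), the right side has expectation $(1-1/n)\,uf\,(1-uf/n)$. $\square$

Iterating the first claim shows that $S_t$ is nonincreasing and that
$$S_{t+j}\le\mathbb Ef_j(\Sigma_t),\qquad S_t\le\|\operatorname{tr}\Sigma_t\|_2\le d/b_t.\tag{3}$$

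**Lemma B.2 (Collapse).** *For $s<t\le T$ and $u>0$,*
$$\mathbb Ef_u(\Sigma_t)\le e^{-6}S_s+\frac{18}{u\Delta_{s,t}}.\tag{4}$$
*Consequently, let $\beta\in\{2,3,4\}$ and $M\ge1$, and suppose that $j\Delta_{j,2j}\ge j^\beta/M$ whenever $1\le j\le T/3$. Then $S_t\le KM/t^\beta$ for $1\le t\le T$.*

*Proof.* Let $e_k$ be the $k$th elementary symmetric function of the eigenvalues, which is the sum of the principal minors of size $k$. By (W1),
$$\mathbb E_je_k(\Sigma_{j+1})=\prod_{i=1}^k\Big(1-\frac i{n_j}\Big)\,e_k(\tilde\Sigma_j)\le e^{-k^2/(2n_j)}e_k(\Sigma_j).$$
The product vanishes when $k\ge n_j$. With $\Delta=\Delta_{s,t}$, we have $k^2\Delta/2\ge6k-18/\Delta$. Hence
$$\mathbb E_s\det(I+u\Sigma_t)\le\sum_ku^ke^{-k^2\Delta/2}e_k(\Sigma_s)\le e^{18/\Delta}\det(I+e^{-6}u\Sigma_s).$$
Now (4) follows from Jensen's inequality and the bounds $uf_u(\Sigma)\le\log\det(I+u\Sigma)\le u\operatorname{tr}\Sigma$.

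For the consequence, (3) and (4) give $S_{3j}\le e^{-6}S_j+18M/j^\beta$. Since $81e^{-6}<1/2$, the numbers $x_i=3^{i\beta}S_{3^i}$ satisfy $x_{i+1}\le x_i/2+KM$, with $x_0\le1$. Thus $x_i\le KM$. Monotonicity of $S_t$ handles the other values of $t$. $\square$

**Lemma B.3 (Collapse Requires Small Samples).** *If $s<T$ and $\Delta=\Delta_{s,T}\le1/4$, then*
$$\mathbb E_s\min\{1,\operatorname{tr}\Sigma_T\}\ge\frac\phi4,\qquad\text{where }\phi=\min\Big\{1,\ f_{T-s}(\Sigma_s),\ \frac1{4T\Delta}\Big\}.$$

*Proof.* Given the ordered eigenvalues $\lambda_i$ of $\Sigma_t$, the spectrum of $\Sigma_{t+1}$ has the law of the spectrum of
$$n_t^{-1}W^{1/2}\operatorname{diag}\big(\lambda_i/(1+\lambda_i)\big)W^{1/2}.$$
This spectrum is monotone in each $\lambda_i$. So replacing $\Sigma_s$ by a smaller multiple makes $\operatorname{tr}\Sigma_T$ stochastically smaller, and we may assume $f_{T-s}(\Sigma_s)=\phi$.

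Let $F_t=f_{T-t}(\Sigma_t)$. Lemma B.1 gives $\mathbb E_sF_t^2\le\phi^2$ for all $t\ge s$, and then
$$\mathbb E_sF_T\ge\phi-\Delta(\phi+T\phi^2)\ge\phi/2.$$
Finally, use $F_T=\operatorname{tr}\Sigma_T$ and $\min\{1,x\}\ge x-x^2/4$. $\square$

### B.3 Lemmas on the Mean

**Lemma B.4 (Learning the Mean).** *Let $u\ge a$ be an integer, and suppose that $n_t\ge60du$ for all $t<u$. Then, for $T\ge u$,*
$$G\le K\Big(\frac{a^2|m_0|^2}{u^2}+\frac1u\Big)+\sum_{u\le t<T}\frac{S_t}{n_t}+S_T.$$

*Proof.* For $t<u$, the covariance is almost surely invertible. By (W2), for a fixed unit vector $v$,
$$v^\top\Sigma_{t+1}^{-1}v=(v^\top\Sigma_t^{-1}v+1)\,n_t/\chi^2_{n_t-d},\tag{5}$$
where the chi-squared variable is independent of the past. Put $n=60du$. For an integer $p$ with $d\le p\le n/6$, we have
$$\|n_t/\chi^2_{n_t-d}\|_p\le\frac{n_t}{n_t-d-2p}\le e^{6p/n}.$$
By induction, $\|v^\top\Sigma_t^{-1}v\|_p\le b_te^{6pt/n}$.

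Set $\ell_t=\|\Sigma_t^{-1}\|$, $X_t=\max\{1,\ell_t/b_t\}$, $\rho_t=\sqrt{b_t/u}\le\sqrt2$ and $p_t=\lceil8d/\rho_t\rceil$. Then $d\le p_t\le10d/\rho_t\le n/6$ and $6p_tt/n\le\rho_t$.

The unit sphere has a $(\rho_t/2)$-net with at most $(6/\rho_t)^d$ points. The net point nearest to a top eigenvector satisfies $v^\top\Sigma_t^{-1}v\ge(1-\rho_t^2/4)\ell_t$. Summing moments over the net gives
$$\log\|X_t\|_{p_t}\le\frac{\rho_t}8\log\frac{12}{\rho_t}+\frac{\rho_t^2}2+\rho_t\le K\sqrt{\rho_t}.$$
Let $\Theta=\prod_{t<u}X_t^{1/b_t}$. Since $\sum_{t<u}1/(b_tp_t)\le1/4$, Hölder's inequality gives
$$\log\|\Theta\|_4\le K\sum_{t<u}b_t^{-1}(b_t/u)^{1/4}\le K.$$

Next,
$$\|B_t\|\frac{b_{t+1}}{b_t}=1+\frac{\ell_t-b_t}{b_t(\ell_t+1)}\le X_t^{1/b_t},$$
so $\|B_{u-1}\cdots B_s\|\le\Theta\,b_s/b_u$. Unrolling (1), and using Cauchy–Schwarz with (3), we get
$$\mathbb E|m_u|^2\le K\frac{a^2|m_0|^2}{u^2}+K\sum_{t<u}\frac{b_{t+1}^2}{u^2}\,\frac d{nb_t}\le K\Big(\frac{a^2|m_0|^2}{u^2}+\frac1u\Big).$$
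Each later round adds at most $S_t/n_t$ to $\mathbb E|m_t|^2$. Now apply (2). $\square$

**Lemma B.5 (Frozen Error).** *For every policy and every integer $u\ge0$,*
$$G\ge c\Big(\frac{a^2|m_0|^2}{b_u^2}+\frac1{b_u}\Big)e^{-Z},\qquad\text{where }Z=\frac2d\sum_{u\le t<T}S_t.$$

*Proof.* By (2), it suffices to bound $\mathbb E\min\{1,Y\}$ below by each of the two terms.

*Initial bias.* The law of the covariance sequence is invariant under rotations. The AM–GM and Jensen inequalities therefore give
$$\mathbb E|P_Tm_0|^2=\frac{|m_0|^2}d\,\mathbb E\operatorname{tr}(P_T^\top P_T)\ge|m_0|^2\exp\Big(-\frac2d\sum_{t<T}\mathbb E\log\det(I+\Sigma_t)\Big).$$
Each summand is at most $d\log(1+S_t/d)$. Bound this by $d\log(b_{t+1}/b_t)$ for $t<u$, using (3), and by $S_t$ for $t\ge u$. Since $|P_Tm_0|^2\le\min\{1,Y\}$, this gives the first term.

*Accumulated noise.* Define
$$\Xi_t=\Sigma_t+(d+2)Q_t,\qquad D_t=(d+2)B_tQ_tB_t,\qquad M_t=\big(W_t+(d+2)I\big)/n_t.$$
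Then
$$\tilde\Xi_t:=\tilde\Sigma_t+D_t=B_t(\Xi_t+\Sigma_t^2)B_t,\qquad\Xi_{t+1}=\tilde\Sigma_t^{1/2}M_t\tilde\Sigma_t^{1/2}+D_t.$$
By induction, $\Xi_t$ and $\tilde\Xi_t$ are positive definite.

We first show that $\mathbb EM_t^{-1}\preceq I$. Let $\nu=(n_t-d)_+$ and $\varphi(x)=1/(d+2+x)$. For a unit vector $w$, (W2) gives $w^\top M_t^{-1}w\le n_t\varphi(\chi)$ with $\chi\sim\chi^2_\nu$. The integration by parts formula $\mathbb E[(\chi-\nu)\varphi(\chi)]=2\mathbb E[\chi\varphi'(\chi)]$ yields
$$1=(d+2+\nu)\mathbb E\varphi(\chi)-2\mathbb E[\chi\varphi(\chi)^2]\ge(d+\nu)\mathbb E\varphi(\chi)\ge n_t\mathbb E\varphi(\chi),$$
as required.

Now fix a vector $w$ and put $y=\tilde\Xi_t^{-1}w$, so that $w=\tilde\Sigma_ty+D_ty$. For every $x$, Young's inequality gives
$$2x^\top w-x^\top\Xi_{t+1}x\le y^\top\big(\tilde\Sigma_t^{1/2}M_t^{-1}\tilde\Sigma_t^{1/2}+D_t\big)y.$$
Maximizing over $x$ and taking expectations proves
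$$\mathbb E_t\,\Xi_{t+1}^{-1}\preceq\tilde\Xi_t^{-1}.\tag{6}$$

We bound the effect of selection in two ways. Since $2\Sigma_t+\Sigma_t^2\preceq2(\Xi_t+\Sigma_t^2)$,
$$\operatorname{tr}\tilde\Xi_t^{-1}=\operatorname{tr}\big[(\Xi_t+\Sigma_t^2)^{-1}(I+\Sigma_t)^2\big]\le\operatorname{tr}\Xi_t^{-1}+2d.$$
Also $\det\tilde\Xi_t\ge e^{-2\operatorname{tr}\Sigma_t}\det\Xi_t$.

The first bound and (6) give $\mathbb E\operatorname{tr}\Xi_t^{-1}\le d(a+2t)$. By AM–GM, $\mathbb E(\det\Xi_t)^{-1/d}\le a+2u$ at time $t=\min\{u,T\}$. From then on, use the second bound, (6), and the concavity of $\det^{1/d}$. This gives
$$\mathbb E\big[e^{-\zeta}(\det\Xi_T)^{-1/d}\big]\le a+2u,\qquad\text{where }\zeta=\frac2d\sum_{u\le t<T}\operatorname{tr}\Sigma_t.$$
Since $(\det\Xi_T)^{1/d}\le\operatorname{tr}\Xi_T/d\le3Y$, we have $\mathbb E[e^{-\zeta}/\min\{1,Y\}]\le7b_u$. By Cauchy–Schwarz and Jensen,
$$\mathbb E\min\{1,Y\}\ge\frac{(\mathbb Ee^{-\zeta/2})^2}{7b_u}\ge\frac{e^{-Z}}{7b_u}.\qquad\square$$

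### B.4 Proofs

Taking $c_0$ small makes $U/a$ larger than any prescribed constant. The definition of $U$ gives
$$\frac\varepsilon9\le\frac{a^2|m_0|^2}{U^2}+\frac1U\le2\varepsilon.$$
For the upper bounds, it suffices to reach gap $K\varepsilon$, because replacing $\varepsilon$ by $\varepsilon/K$ changes $U$ and $\Gamma$ by bounded factors.

For the lower bounds, suppose $G\le\varepsilon$. Apply Lemma B.5 with $u=\lfloor c_1U\rfloor$, where $c_1$ is a small universal constant and $c_0$ is chosen afterwards so that $u\ge\max\{a,2\}$. This gives $e^Z\ge c/c_1\ge e^2$. Hence
$$T>u\ge a\ge d,\qquad u\asymp U,\qquad\sum_{u\le t<T}S_t\ge d.\tag{7}$$

**Proof of Theorem 4.3.** For any policy of cost $C$, Cauchy–Schwarz gives $\Delta_{j,2j}\ge j^2/C$. Lemma B.2 with $\beta=3$ then gives $S_t\le KC/t^3$. Substituting in (7), we get $d\le KC/U^2$ and $T\ge cU$. This proves the lower bounds.

For $\pi_{\rm dec}$, the quantity being rounded up is at least $1$, because $\Gamma\le d$. Rounding therefore at most doubles it, and
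$$C(\pi_{\rm dec})\le480\,dU\sum_{t\ge0}(1+t/U)^{-2}\le960\,dU^2.$$
We also have $n_t\le480dU^3/t^2$, so Lemma B.2 with $\beta=4$ gives $S_t\le KdU^3/t^4$. In particular, $S_T\le Kd/(U\Gamma)\le K\varepsilon$.

For $t\ge U$, we have $n_t\ge60dU^3/t^2$, and so $S_t/n_t\le K/t^2$. For $t<U$, we have $n_t\ge60dU$. Lemma B.4 with $u=U$ now gives $G\le K\varepsilon$. $\square$

**Proof of Theorem 4.1.** Take $T=\lceil U\Gamma\rceil$ and $n_t=60dT$. This policy is collapse-free and costs at most $KdU^2\Gamma^2$. Lemma B.4 with $u=T$, together with $S_T\le d/T\le\varepsilon$, gives $G\le K\varepsilon$.

Conversely, let a collapse-free policy have $G\le\varepsilon$. Lemma B.3 with $s=0$, combined with (2), gives $\varepsilon\ge cd/(a+T)$. With (7), this shows that $T\ge c\max\{U,d/\varepsilon\}=cU\Gamma$. Finally, $C\ge T^2/\Delta_{0,T}\ge4dT^2$. $\square$

**Proof of Theorem 4.2.** Take $n_t=n=60dU$ and $T=\lceil U\Gamma^{1/2}\rceil$. Lemma B.2 with $\beta=2$ gives $S_t\le Kn/t^2$. Lemma B.4 with $u=U$ then gives $G\le K\varepsilon$, at cost at most $KdU^2\Gamma^{1/2}$.

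Conversely, let a nondecreasing policy have $G\le\varepsilon$. By Theorem 4.3, we may assume $\Gamma=d/(\varepsilon U)>1$. We find a round at which many directions survive and the sample size is already large.

Put $h_t=\mathbb Ef_t(\Sigma_t)$, and let $s$ maximize $t^{3/2}h_t$ over the integers $1\le t\le T/2$. Set $\theta=sh_s/d\le1$ and $n=n_s$. By (3), $S_t\le h_{\lfloor t/2\rfloor}$ for $t\ge2$. So (7) gives $d\le Ks^{3/2}h_sU^{-1/2}$, that is,
$$s\ge\theta^2s\ge cU.\tag{8}$$

In particular, $s\ge4$ when $c_0$ is small. Let $j=\lfloor s/4\rfloor\ge s/7$. Since the policy is nondecreasing, $\Delta_{2j,s}\ge s/(2n)$. By (4), (3) and the choice of $s$,
$$h_s\le e^{-6}h_j+36n/s^2\le e^{-6}7^{3/2}h_s+36n/s^2.$$
Hence $n\ge\theta ds/72\ge cdU$. Monotonicity of the policy also gives $C\ge nT/2$.

If $T>n/4$, then $C\ge cd^2U^2\ge cdU^2\Gamma^{1/2}$, and we are done.

Otherwise, $\Delta_{s,T}\le T/n\le1/4$. The variable $N=sf_s(\Sigma_s)$ lies in $[0,d]$, has mean $\theta d$, and satisfies $f_{T-s}(\Sigma_s)\ge N/T$. Since $d\le T$, Lemma B.3 and (2) give
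$$\varepsilon\ge c\,\mathbb E\min\Big\{\frac NT,\frac n{T^2}\Big\}\ge c\,\theta\min\Big\{\frac dT,\frac n{T^2}\Big\}.$$
There are two cases, and we use (8) in each.

- If $T\ge c\theta d/\varepsilon$, then $C\ge c\theta^2sd^2/\varepsilon\ge cdU^2\Gamma$.
- If $T\ge c\sqrt{\theta n/\varepsilon}$, then $C\ge c\theta^2(ds)^{3/2}\varepsilon^{-1/2}\ge c(dU)^{3/2}\varepsilon^{-1/2}=cdU^2\Gamma^{1/2}$. $\square$

## C Extension to General Rewards

The lower bounds of Theorem 4.4 follow from Theorems 4.2 and 4.3, with $V(x)=|x|^2/2$ and $|m_0|=1$. We now prove the upper bound. In this appendix, constants may depend on $L$ and $\delta$. Fix $\eta\in(0,1/2]$ such that
$$(1-\eta)^3(1+\eta)^{-4}\ge1/(1+\delta).$$

### C.1 One Round

Let $q_t\propto e^{-V}p_t$ be the accepted law, with mean $\tilde m_t$ and covariance $\tilde\Sigma_t$. If $\Sigma_t$ is singular, inverses and the matrix inequalities involving them are understood on its range.

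For a density proportional to $e^{-\psi}$ with $\nabla^2\psi\succeq M\succ0$, the Cramér–Rao inequality and the inequality of Brascamp and Lieb (1976) state that $(\mathbb E\nabla^2\psi)^{-1}\preceq\operatorname{Cov}\preceq M^{-1}$. Hence
$$\tilde\Sigma_t^{-1}=\Sigma_t^{-1}+J_t,\qquad I\preceq J_t\preceq\mathbb E_{q_t}\nabla^2V\preceq LI.\tag{9}$$
The whitened sample $z=\tilde\Sigma_t^{-1/2}(x-\tilde m_t)$ is isotropic, and its potential has Hessian at least $I/L$. Applying Brascamp–Lieb to its exponential tilts gives
$$\mathbb E_te^{w^\top z}\le e^{L|w|^2/2}.\tag{10}$$

Put $g_t=\nabla V(\tilde m_t)$. Gaussian integration by parts gives
$$m_t-\tilde m_t=\Sigma_t\mathbb E_{q_t}\nabla V=\Sigma_t(g_t+e_t),$$
where $|e_t|\le\frac L2\operatorname{tr}\Sigma_t$ because the Hessian is Lipschitz. By convexity, $V(m_t)\ge V(\tilde m_t)+g_t^\top\Sigma_t(g_t+e_t)$. Young's inequality and the bound $\nabla^2V\preceq LI$ now give, respectively,
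$$V(\tilde m_t)+(1-\eta)g_t^\top\Sigma_tg_t\le V(m_t)+K\|\Sigma_t\|(\operatorname{tr}\Sigma_t)^2,\tag{11}$$
$$\mathbb E_tV(m_{t+1})\le V(\tilde m_t)+\frac L{2n_t}\operatorname{tr}\Sigma_t.\tag{12}$$

**Lemma C.1 (Tracking).** *Start from any mean and any covariance $\Sigma_0$ of rank at most $k$. Let $p=k+\log(8T/\varepsilon)$, and run $T$ rounds of size $n=\lceil K_*pT\rceil$, where $K_*$ is a sufficiently large constant. Put $A_t=\Sigma_0^{-1}+\sum_{j<t}J_j$. With probability at least $1-\varepsilon$, for all $t\le T$ and $j<T$,*
$$(1-\eta)A_t\preceq\Sigma_t^{-1}\preceq(1+\eta)A_t,\qquad|\tilde\Sigma_j^{-1/2}(m_{j+1}-\tilde m_j)|^2\le Kp/n.$$
*Here $K$ does not depend on $K_*$.*

*Proof.* Since $n>k$, the range of the covariance is almost surely unchanged. Let $z_1,\dots,z_n$ be the whitened samples of round $j$, with mean $\bar z$ and empirical covariance $\hat\Sigma_j$. By (10) and the standard sub-Gaussian bounds for sample means and covariances (Vershynin, 2018, Sections 4.4–4.6), with probability at least $1-\varepsilon/2$ every round satisfies
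$$\Big\|\frac1n\sum_iz_iz_i^\top-I\Big\|^2+|\bar z|^2\le Kp/n.\tag{13}$$
This proves the second claim.

Fix a vector $v$ and let $y_j=v^\top\Sigma_j^{-1}v$. Then
$$y_{j+1}=(y_j+v^\top J_jv)\,w_j^\top\hat\Sigma_j^{-1}w_j,$$
where the unit vector $w_j$ is determined before round $j$. Under (13), a second-order expansion gives
$$\big|\log(w_j^\top\hat\Sigma_j^{-1}w_j)+D_j\big|\le Kp/n,\qquad D_j=\frac1n\sum_i\big((w_j^\top z_i)^2-1\big).$$
By (10), $\mathbb E_je^{\lambda D_j}\le e^{K\lambda^2/n}$ for $|\lambda|\le cn$. With $\eta'=\eta/(16L)$, Chernoff's bound gives
$$\mathbb P\Big(\Big|\sum_{s\le j<t}D_j\Big|>\eta'\Big)\le2e^{-cn/T}\le2e^{-cK_*p}.$$

For each $t$, choose a $1/4$-net of at most $9^k$ points in the unit sphere of the norm induced by $\Sigma_0^{-1}+tI$. Take a union bound over $s<t\le T$ and over the net points. For large $K_*$, the failure probability is at most $\varepsilon/2$, and $KpT/n\le\eta'$.

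On the remaining event, every product of multipliers in the unrolled formula for $y_t$ lies in $[e^{-2\eta'},e^{2\eta'}]$. Therefore $|v^\top(\Sigma_t^{-1}-A_t)v|\le4\eta'v^\top A_tv\le\eta/4$ on the net. Passing from the net to the sphere loses a factor of $2$, so
$$\pm(\Sigma_t^{-1}-A_t)\preceq\tfrac\eta2(\Sigma_0^{-1}+tI)\preceq\eta A_t.\qquad\square$$

### C.2 Proof of Theorem 4.4

Set
$$T_1=\lceil d\varepsilon^{-(1+\delta)/2}+1/\varepsilon\rceil,\qquad k=\lceil\varepsilon^{-1/2}\rceil,\qquad T_2=\lceil k/\varepsilon\rceil.$$
The policy has three parts:

1. Run $T_1$ rounds as in Lemma C.1, with rank bound $d$.
2. Run one round with $k+1$ samples.
3. Run $T_2$ rounds as in Lemma C.1, with rank bound $k$.

We show that its gap is at most $K\varepsilon$, without using $d\ge1/\varepsilon$.

**First phase.** Let $b_t=d+t$. For fixed $\gamma\in(0,2)$ and $w_0\le K$, we use the implication
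$$w_{t+1}\le\frac{w_t+Kd^2b_t^{-3}}{1+\gamma/b_t}+\frac\nu{b_t}\ \text{ for all }t\quad\Longrightarrow\quad w_t\le K(d/b_t)^\gamma+K\nu.\tag{14}$$
It follows by unrolling and the bound $\prod_{s\le j<t}(1+\gamma/b_j)^{-1}\le K(b_s/b_t)^\gamma$. It remains valid, with a larger constant, if the denominator $1+\gamma/b_t$ is omitted in the first $Kd$ rounds.

Let $\mathcal E_t$ be the event that the conclusions of Lemma C.1 hold through time $t$. On $\mathcal E_t$,
$$I/(2Lb_t)\preceq\Sigma_t\preceq2I/b_t,\qquad\sum_{j<t}|m_{j+1}-\tilde m_j|\le K\sqrt{pT_1/n}\le K/\sqrt{K_*}.$$
Strong convexity gives $|g_t|^2\ge2V(\tilde m_t)$. So (11) implies, with $\gamma=1/(2L)$,
$$(1+\gamma/b_t)V(\tilde m_t)\le V(m_t)+Kd^2b_t^{-3}.\tag{15}$$

We now improve $\gamma$. The function $\sqrt V$ is $\sqrt{L/2}$-Lipschitz. For $\alpha,\beta\ge0$, the map $x\mapsto\sqrt{(x^2+\alpha)/(1+\beta)}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Comparing $\sqrt{V(m_t)}$ with the noiseless version of (15), and using (14), we obtain on $\mathcal E_t$ that
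$$|\tilde m_t|+\sqrt{\operatorname{tr}\Sigma_t}\le K(d/b_t)^{1/(4L)}+K/\sqrt{K_*}.$$
For large $K_*$ and $K_1$, this is at most $\eta/L$ whenever $t\ge K_1d$.

Let $H=\nabla^2V(0)$. For such $t$, (9) gives $J_t\preceq(1+\eta)H$. Hence, for a larger constant $K_2$ and all $t\ge K_2d$,
$$A_t\preceq(1+\eta)^2b_tH,\qquad\Sigma_t\succeq(1+\eta)^{-3}H^{-1}/b_t.$$
On the segment from $0$ to $\tilde m_t$, the Hessian lies between $(1-\eta)H$ and $(1+\eta)H$. By Cauchy–Schwarz,
$$g_t^\top H^{-1}g_t\ge(1-\eta)^2\tilde m_t^\top H\tilde m_t\ge\frac{2(1-\eta)^2}{1+\eta}V(\tilde m_t).$$
By the choice of $\eta$, (15) therefore holds on $\mathcal E_t$ with $\gamma=2/(1+\delta)$ for $t\ge K_2d$.

Apply (12) and (14) to $w_t=\mathbb E[V(m_t)\mathbf 1_{\mathcal E_t}]$, with $\nu=Ld/n\le L/T_1$. This gives
$$w_{T_1}\le K(d/T_1)^{2/(1+\delta)}+K/T_1\le K\varepsilon.$$

**The small round.** On $\mathcal E_{T_1}$, the trace of the covariance is at most $2\varepsilon^{(1+\delta)/2}$. By (11) and (12), this round increases the expectation of $V(m)$ by at most $K\varepsilon^{3/2}+K\sqrt\varepsilon/k\le K\varepsilon$.

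The new covariance has rank at most $k$. Its trace $s$ is at most the average of $|x_i-\tilde m|^2$ over the kept samples. By (10) and Minkowski's inequality, $s$ has conditional $L^3$ norm at most $K\varepsilon^{(1+\delta)/2}$.

**Last phase.** Restart the clock. As long as the conclusions of Lemma C.1 hold,
$$\operatorname{tr}\Sigma_t\le2\min\{s,k/t\},\qquad\|\Sigma_t\|\le2\min\{s,1/t\}.$$
Sum (11) and (12) on these nested events. Given $s$, the expectation of $V(m)$ increases by at most
$$K\big(s^3+s^2\log(eT_2)+s/k\big).$$
This has expectation at most $K\varepsilon$. The final trace is at most $2k/T_2\le2\varepsilon$.

**Gap and cost.** The model $\mathcal N(m,\Sigma)$ has gap at most $V(m)+\frac L2\operatorname{tr}\Sigma$. The two failure events contribute at most $2\varepsilon$. Hence $G\le K\varepsilon$. The cost is at most
$$K\big[(d+\log(8T_1/\varepsilon))\,T_1^2+\varepsilon^{-7/2}\big].$$
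Replace $\varepsilon$ by $\varepsilon/K$. When $d\ge1/\varepsilon$, this cost is at most $K_{L,\delta}\,d^3\varepsilon^{-1-\delta}$. $\square$
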